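# Independent Changes Identify Linear Causal Systems with Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear causal systems observed in many domains, across which all coefficients and noise variances may vary. Ghassami, Kiyavash, Huang and Zhang proposed to orient acyclic systems of this kind by the principle that causal modules change independently. We prove that this principle identifies arbitrary directed graphs, including graphs with feedback. If the modules are bounded and each takes at least three values, the distribution of the covariance matrix across domains determines the graph up to the reversal of disjoint cycles, an ambiguity that no method can remove in general. We assume no faithfulness, genericity, invariance or non-Gaussianity. The main tool is a unique decomposition theorem: the distribution of a sum of independent bounded rank-one random matrices determines the distribution of every summand whose range varies in at least three dimensions. The theorem also yields the distribution of the causal coefficients, and the graph of a cyclic latent system seen through an unknown linear mixing. For bounded degree and quantitatively non-degenerate changes, order $\log p$ domains are necessary and sufficient to learn a graph on $p$ variables.

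## 1 Introduction

Suppose the price and the quantity of a good are recorded in many markets. Each may influence the other, and every market has its own slopes and noise levels. Can we tell from such data whether the influence runs in one direction or in both? With Gaussian noise, a single market cannot answer the question. For general linear Gaussian systems, one distribution determines only an equivalence class, which may contain both cyclic and acyclic graphs [GYKZ20]. Even when a cyclic graph is known, its coefficients need not be identifiable [BSK26].

One remedy is to restrict the noise. For non-Gaussian noise, the Darmois–Skitovich theorem, through independent component analysis [Com94], identifies acyclic graphs [SHHK06] and identifies cyclic graphs up to the reversal of cycles [LSRH08]. The corresponding equivalence with latent variables is characterized in [DASZ26].

A second remedy is to compare domains while assuming that part of the system is invariant [PBM16, ML26]. Cyclic graphs can be learned in this way from covariances, provided that the coefficients are the same in all domains [RHPM15]. For simultaneous equations with random coefficients, identification has been obtained from instruments [Mas18].

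Ghassami, Kiyavash, Huang and Zhang [GKHZ18] replaced invariance in linear systems by the principle of independent changes (PIC): every causal module may vary, but different modules vary independently. The same principle underlies the nonparametric method of [HZZ$^+$20] and the causal de Finetti theorems [GTSH23]. The guarantees in these works concern acyclic graphs and use faithfulness-type assumptions. Their methods compute the modules of a candidate graph as conditional distributions and then check for independence. This strategy is unavailable under feedback, where a module is no longer a conditional distribution. A linear system can then have $p^2$ parameters, while a domain reveals only $p(p+1)/2$ covariances.

In this paper, we show that independent changes identify the system nevertheless. We start from two features of [GKHZ18]. Their formula for the precision matrix expresses it as a sum of rank-one terms, one for each module. Their identical boundaries method examines bounded parameters at the edge of their range. We prove that a sum of independent, bounded, rank-one random matrices decomposes in an essentially unique way. This theorem does for independent changes what the Darmois–Skitovich theorem does for independent noises. It refers neither to an ordering nor to a coordinate system, so it applies to cyclic and to latent systems.

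Section 2 introduces the model and uses two variables to show which assumptions are needed. Section 3 treats networks. The decomposition theorem is stated in Subsection 3.1. Subsections 3.2 and 3.3 apply it to observed and latent systems, and Subsection 3.4 bounds the number of domains. The proofs are in the appendices.

## 2 Identifying Feedback between Two Variables

We state the model for any number of variables. In each domain, $X=(X_1,\dots,X_p)^\top$ satisfies

$$X=B^\top X+N,$$

where $B$ has zero diagonal and $I-B$ is invertible. The noises are centered and uncorrelated, with variances $\sigma_i^2>0$. We encode the *module* of $X_i$ by the vector

$$v_i:=(e_i-B_{\cdot i})/\sigma_i .$$

We write $v_i(a)$ for its $a$-th coordinate. Since $v_i(i)>0$, the matrix $v_iv_i^\top$ determines $\sigma_i$ and $B_{\cdot i}$. The precision matrix of $X$ is

$$K=(I-B)\,\mathrm{diag}(\sigma_1^{-2},\dots,\sigma_p^{-2})\,(I-B)^\top=\sum_{i=1}^p v_iv_i^\top. \tag{1}$$

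The parameters of different domains are independent draws from a common distribution.

**Definition 1** (PIC system, after [GKHZ18]). *A PIC system is a distribution of the parameters under which $v_1,\dots,v_p$ are independent. Its graph has an edge $j\to i$ when $P(B_{ji}\ne0)>0$.*

The parameters inside a module may be dependent, and some may be constant. With enough domains and samples we learn the distribution of $K$. For Gaussian noise, the data contain no further information.

For two variables there are four graphs: the empty graph, $X_1\to X_2$, $X_2\to X_1$, and $X_1\rightleftarrows X_2$. PIC alone does not separate them.

**Example 1** (Unbounded changes). Let $v_1,v_2$ be independent standard Gaussian vectors, with signs adjusted so that $v_i(i)>0$. The graph is $X_1\rightleftarrows X_2$, and $K$ is a Wishart matrix. By the Bartlett decomposition, the regression modules of a Wishart matrix are independent in either order. Hence $X_1\to X_2$ and $X_2\to X_1$ explain the same data. This property of the Wishart distribution is well known from the study of Bayesian network priors [GH02].

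**Example 2** (Too few changes). Let $v_1$ be uniform on $\{(2,0),(2,4)\}$ and $v_2$ uniform on $\{(-1,3),(4,3)\}$. The graph is $X_1\rightleftarrows X_2$. Now let $w_1=(2,0)$, and let $w_2$ be uniform on $\{(-1,3),(4,3),(1,5),(4,5)\}$. This system has graph $X_1\to X_2$. Both systems produce the same four precision matrices with equal probabilities.

These examples lead to the following assumption. A random variable *takes at least $k$ values* if its distribution is not concentrated on fewer than $k$ points.

**Assumption 1.** *The vectors $v_i$ are bounded. Each takes at least two values, and at least three if $X_i$ lies on a directed cycle of length two.*

Boundedness holds when the coefficients are bounded and the noise variances are bounded away from zero. Example 1 shows that it cannot be dropped. The two systems in Example 2 show that neither "three" nor "two" can be lowered. Theorem 2 below implies that Assumption 1 suffices to separate the four graphs.

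## 3 Causal Discovery in Networks with Feedback

### 3.1 Proposed Approach

By (1), two PIC systems that explain the same data give two decompositions of one random matrix into independent rank-one terms. For a random vector $v$, let $V(v)$ be the smallest linear subspace that contains $v$ almost surely. We call $\dim V(v)$ the *rank* of $v$.

**Theorem 1** (Unique decomposition). *Let $v_1,\dots,v_m$ be independent bounded random vectors in $\mathbb R^p$. Let $w_1,\dots,w_n$ be independent random vectors such that*

$$\sum_{i=1}^m v_iv_i^\top\overset{d}{=}\sum_{j=1}^n w_jw_j^\top .$$

*(a) The $v_i$ of rank at least three can be matched bijectively with the $w_j$ of rank at least three so that $v_iv_i^\top\overset d= w_jw_j^\top$ for every matched pair.*

*(b) For every subspace $V$ of dimension one or two, there is a constant symmetric matrix $C_V$ with range in $V$ such that*

$$\sum_{i:\,V(v_i)=V}v_iv_i^\top\ \overset d=\ \sum_{j:\,V(w_j)=V}w_jw_j^\top+C_V .$$

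The distributions may be discrete, continuous or singular, and $m$ and $n$ may exceed $p$. The threshold in (a) is sharp. Example 2 is a counterexample in rank two. In rank one, the question is the factorization of distributions on the line, which is not unique: the uniform distribution on $\{0,\dots,5\}$ decomposes both as $\{0,1\}+\{0,2,4\}$ and as $\{0,1,2\}+\{0,3\}$.

The proof uses the transform $F_v(q)=\mathbb E\,e^{q(v)}$, where $q$ is a complex quadratic form. Independence turns the sums into products. As in the classical arithmetic of distributions [LO77], we compare the zeros of the factors. Because $vv^\top$ has rank one, $F_v$ solves an overdetermined system of wave equations. As a result, an arbitrarily small piece of its zero set determines $F_v$, provided that the gradient there is a matrix of rank at least three. The main step is to show that such a zero always exists. We do this by tilting the distribution towards the boundary of its support.

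### 3.2 Learning the Graph and the Modules

Let $Fa(i):=\{i\}\cup Pa(i)$ be the *family* of $X_i$, that is, the set of variables in its equation.

**Definition 2** (Cycle reversal [LSRH08]). *A graph $\mathcal G'$ is a cycle reversal of $\mathcal G$ if there is a permutation $\pi$ with $Fa'(\pi(i))=Fa(i)$ for all $i$.*

Here $\pi(i)\in Fa(i)$, so the nontrivial cycles of $\pi$ are disjoint directed cycles of $\mathcal G$. Along these cycles, the equation of $X_i$ is solved for its parent $X_{\pi(i)}$. If the coefficients on the cycles are almost surely nonzero, the modules $w_{\pi(i)}=\pm v_i$ form a PIC system that generates exactly the same data. This is the only ambiguity.

**Theorem 2.** *Let a PIC system with graph $\mathcal G$ satisfy Assumption 1. Let any other PIC system, with graph $\mathcal G'$, give the same distribution of $K$. Then $\mathcal G'$ is a cycle reversal of $\mathcal G$. In particular, the two graphs have the same ancestral relations, and $\mathcal G'=\mathcal G$ if $\mathcal G$ is acyclic.*

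The second system need not satisfy Assumption 1 or be acyclic. Thus the absence of feedback becomes a conclusion that can be drawn from the data.

We next turn to the parameters. Following the cycle-product condition of [RHPM15], we call a system *stable* if, almost surely, the product of the coefficients along every directed cycle has absolute value less than one. A *source pair* consists of two variables, each of which is the only parent of the other.

**Theorem 3.** *In the setting of Theorem 2, suppose that $(\sigma_i,(B_{ji})_{j\in Pa(i)})$ has a density for every $i$. Let $w_1,\dots,w_p$ be the modules of the second system. Then $\pi$ can be chosen so that $w_{\pi(i)}w_{\pi(i)}^\top\overset d= v_iv_i^\top$ for every $i$ outside the source pairs. If both systems are stable, $\pi$ can be taken to be the identity, and so $\mathcal G'=\mathcal G$.*

For example, take a stable system on $p\ge3$ variables in which every variable influences every other. Theorem 3 identifies the joint distribution of all $p^2$ parameters among stable systems, although the covariance matrix of a domain has only $p(p+1)/2$ free entries.

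**Remark 1.** *Suppose each module also contains a bounded intercept $b_i$, and put $\tilde v_i=(v_i,-b_i/\sigma_i)$. If $\mu$ is the mean of $X$, then $v_i^\top\mu=b_i/\sigma_i$, so $\sum_i\tilde v_i\tilde v_i^\top$ is a function of $K$ and $\mu$. When the enlarged modules have densities, every module with a parent has rank at least three. Theorem 1(a) then covers source pairs as well, such as the price and quantity equations of Section 1.*

### 3.3 Systems of Latent Variables

Suppose we observe only $Y=AX$, where $A$ is unknown, has full column rank, and is the same in all domains. We say that a system has *full variation* if, for every $i$, $V(v_i)$ is the coordinate subspace $\mathbb R^{Fa(i)}$. Equivalently, the vector of coefficients on the parents of $X_i$ is not confined to an affine hyperplane.

**Theorem 4.** *Consider two PIC systems with full variation that satisfy Assumption 1, observed through $A$ and $A'$. If they give the same distribution of $\mathrm{Cov}(Y)$, they have the same number of variables. After relabeling the variables of the second system, $\mathcal G'$ is a cycle reversal of $\mathcal G$, and $A'=AT$ for an invertible matrix $T$. Moreover, $T_{jk}\neq0$ only if $k$ belongs to every family that contains $j$.*

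For acyclic graphs, the remaining freedom in $T$ is the ambiguity found by Jin and Syrgkanis [JS23], whose result for linear systems requires non-Gaussian noise. Ng et al. [NXD$^+$26] recover acyclic latent graphs with Gaussian noise and nonlinear mixing, using third derivatives of nonlinear latent models. Theorem 4 allows the latent system to be linear, Gaussian and cyclic.

**Remark 2.** *Theorem 1 allows any number of terms. In a factor model with covariance $\sum_k a_ka_k^\top$ and independently changing bounded loadings, it identifies, up to sign, the distribution of every $a_k$ of rank at least three. This holds even when there are more factors than variables.*

### 3.4 Number of Domains

Let $\mathcal C(\Delta,\lambda)$ be the class of PIC systems, on any number of variables, that satisfy the following conditions.

- **(C1)** Every variable has at most $\Delta$ parents and $\Delta$ children, and $\lambda I\preceq K\preceq\lambda^{-1}I$ almost surely.
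- **(C2)** $\mathrm{Var}(v_i(a)v_i(b))\ge\lambda$ for every $i$ and all distinct $a,b\in Fa(i)$.
- **(C3)** For every $i$, the smallest pairwise Frobenius distance among three independent copies of $v_iv_i^\top$ has expectation at least $\lambda$.

**Theorem 5.** *For all $\Delta\ge1$ and $\lambda>0$, there are constants $C,\varepsilon>0$ and an algorithm with the following property. Its input consists of estimates, with entrywise error at most $\varepsilon$, of the precision matrices of a system in $\mathcal C(\Delta,\lambda)$ in $d\ge C\log(2p/\delta)$ domains. Using $O(dp^2)$ arithmetic operations, it returns the multiset of families with probability at least $1-\delta$. Conversely, for $\lambda$ below an absolute constant and even $p$, any method that succeeds with probability at least $1/2$ throughout the class needs $d\geq\log_9(p/3)$, even with exact precision matrices.*

The multiset of families is the graph up to cycle reversal. The constants and the decision rule come from a compactness argument. They do not depend on $p$, but they are not explicit.

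## 4 Conclusion

We showed that bounded independent changes determine the graph of a linear system up to cycle reversal, using second moments only. The result follows from a unique decomposition theorem for sums of independent rank-one matrices, which also applies to the causal coefficients and to latent systems. Two questions remain open. We do not know whether the individual modules of a source pair are identifiable when they have densities but no intercepts. We also do not have a practical estimator with explicit constants.

## References

[BN78] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[BSK26] A. Boushehrian, S. Salehkaleybar, and N. Kiyavash. Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

[Chi89] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[Com94] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.

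[DASZ26] H. Dai, I. Albrecht, P. Spirtes, and K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. arXiv:2603.04780, 2026.

[GH02] D. Geiger and D. Heckerman. Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Annals of Statistics*, 30, 2002.

[GKHZ18] A. Ghassami, N. Kiyavash, B. Huang, and K. Zhang. Multi-domain causal structure learning in linear systems. *NeurIPS*, 2018.

[GTSH23] S. Guo, V. Tóth, B. Schölkopf, and F. Huszár. Causal de Finetti: On the identification of invariant causal structure in exchangeable data. *NeurIPS*, 2023.

[GYKZ20] A. Ghassami, A. Yang, N. Kiyavash, and K. Zhang. Characterizing distribution equivalence and structure learning for cyclic and acyclic directed graphs. *ICML*, 2020.

[HZZ$^+$20] B. Huang, K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour, and B. Schölkopf. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 21, 2020.

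[JS23] J. Jin and V. Syrgkanis. Learning causal representations from general environments: Identifiability and intrinsic ambiguity. arXiv:2311.12267, 2023.

[KW60] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

[LO77] Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.

[LSRH08] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. *UAI*, 2008.

[Mas18] M. A. Masten. Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies*, 85, 2018.

[ML26] F. Montagna and F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

[NXD$^+$26] I. Ng, S. Xie, X. Dong, P. Spirtes, and K. Zhang. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800, 2026.

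[PBM16] J. Peters, P. Bühlmann, and N. Meinshausen. Causal inference by using invariant prediction: Identification and confidence intervals. *JRSS B*, 78, 2016.

[RHPM15] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*, 2015.

[SHHK06] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7, 2006.

# Appendices

## A Proof of Theorem 1

For a bounded random vector $v$, the transform $F_v(q)=\mathbb E\,e^{q(v)}$ is an entire function of exponential type on the space of complex quadratic forms. It is positive at real forms, satisfies $F_v(0)=1$, and determines the distribution of $vv^\top$.

We identify complex linear forms $\ell,m$ with their coefficient vectors, and write $A(\ell,m)=\ell^\top Am$ for a symmetric matrix $A$. The derivative in the direction of a quadratic form $\xi$ is $D_\xi$. The gradient $\nabla f$ is the symmetric matrix with $\nabla f(\ell,m)=D_{\ell m}f$. Thus $\nabla F_v(q)=\mathbb E[vv^\top e^{q(v)}]$.

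A *patch* is a connected complex submanifold of codimension one. We use the following standard facts [Chi89].

- A nonempty zero set of an entire function contains a patch.
- If a finite product of holomorphic functions vanishes on a patch, so does one of the factors.
- If $f\not\equiv0$ vanishes on a patch $Z$, then near each point of a dense open subset of $Z$ we have $Z=\{\rho=0\}$ and $f=\rho^kg$, where $\nabla\rho$ and $g$ do not vanish. We call $k$ the order of $f$ along $Z$.
- If two nonzero entire functions have the same order along every patch, their quotient is $e^h$ with $h$ entire.

### A.1 A zero of rank three determines the transform

Define $\square_{\ell,m}:=D_{\ell^2}D_{m^2}-D_{\ell m}^2$. Since $\ell(v)^2m(v)^2=(\ell(v)m(v))^2$, every transform satisfies

$$\square_{\ell,m}F=0\qquad\text{for all }\ell,m. \tag{2}$$

The product rule reads $\square(fg)=f\,\square g+g\,\square f+[\nabla f,\nabla g]$, where

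$$[A,A']_{\ell,m}:=A(\ell,\ell)A'(m,m)+A(m,m)A'(\ell,\ell)-2A(\ell,m)A'(\ell,m).$$

We write $[A,A']=0$ when this vanishes for all $\ell,m$. Diagonalizing $A$ shows that $[A,A]=0$ implies $\mathrm{rank}\,A\le1$. We also use a fact familiar from the Beez–Killing rigidity theorem for hypersurfaces:

$$\mathrm{rank}\,A\ge3\ \text{ and }\ [A,A']=0\quad\Longrightarrow\quad A'=0. \tag{3}$$

To verify it, extend any $\ell_1$ with $A(\ell_1,\ell_1)=1$ to an $A$-orthonormal triple $\ell_1,\ell_2,\ell_3$. The three numbers $A'(\ell_i,\ell_i)$ have pairwise sums zero, so they vanish. Hence $A'(\ell,\ell)=0$ on the dense set where $A(\ell,\ell)\ne0$.

**Lemma 1.** *(a) If a solution $F\not\equiv0$ of (2) is locally $\rho^kg$ as above, with $k\ge2$, then $\nabla\rho$ has rank one on $\{\rho=0\}$.*

*(b) Suppose $F_v$ vanishes on a patch $Z$ on which $\nabla F_v$ has rank at least three. If $F_w$ also vanishes on $Z$, then $F_w=F_v$.*

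*Proof.* (a) The function $\square(\rho^kg)$ equals $\binom k2\rho^{k-2}g\,[\nabla\rho,\nabla\rho]$ plus a holomorphic multiple of $\rho^{k-1}$. Therefore $[\nabla\rho,\nabla\rho]=0$ on $\{\rho=0\}$.

(b) Near a point of $Z$, we have $F_w=hF_v$ with $h$ holomorphic. By (2) and the product rule, $[\nabla F_v,\nabla h]=0$ on $Z$. By (3), $\nabla h=0$ on $Z$, so $h$ equals a constant $c$ on $Z$ near this point. Then $F_w-cF_v=(h-c)F_v$ solves (2) and vanishes to order at least two along $Z$. By (a), it is identically zero. Evaluating at $q=0$ gives $c=1$. $\square$

### A.2 Existence of a zero of rank three

**Lemma 2.** *Let $\ell$ be a real linear form. If, for some $q$, we have $F_v(q+\ell m)=0$ for all $m$, then $\ell(v)=0$ almost surely.*

*Proof.* Let $y=\ell(v)v$. Taking $m$ imaginary shows that the complex measure $E\mapsto\mathbb E[e^{q(v)}\mathbb 1\{y\in E\}]$ has zero Fourier transform, so it is zero. We have $\ell(y)=\ell(v)^2$, and $q(v)=q(y)/\ell(y)$ whenever $\ell(y)>0$. The function $\mathbb 1\{\ell(y)>0\}e^{-q(y)/\ell(y)}$ is therefore almost surely bounded. Integrating it gives $P(\ell(v)\neq0)=0$. $\square$

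**Lemma 3.** *Let $u$ have rank three and lie on the unit sphere of $\mathbb R^3$. Then $F=F_u$ has a zero at which $\nabla F$ has rank three.*

*Proof.* Choose a real form $\xi$ for which $\xi(u)$ is not constant. Then $t\mapsto F(t\xi)$ is not of the form $e^{ct}$, so it has a zero by Hadamard's factorization theorem. Hence $F$ vanishes on a small patch $Z$ near which $F=\rho^kg$, and on which $N:=\nabla\rho$ has constant rank $r$. If $r\geq2$, Lemma 1(a) gives $k=1$, and we take $\rho=F$. If $r=3$, we are done.

Let $s(x)=x_1^2+x_2^2+x_3^2$. Since $F(q+ts)=e^tF(q)$, the zero set is invariant under translation by multiples of $s$. We show that if $r\le2$, there are a form $q$ and a linear form $z\ne0$ with

$$F(q+zm+ts)=0\qquad\text{for all linear forms }m\text{ and all }t\in\mathbb C. \tag{4}$$

We then show that (4) is impossible.

**Case $r=1$.** Let $W(q)$ be the two-dimensional kernel of $N(q)$. After shrinking $Z$, choose a basis $z_1,z_2$ of $W(q)$ that is a holomorphic function of the subspace $W(q)$ alone. For constants $c_{ab}$, the vector field $\eta=\sum c_{ab}z_az_b$ is tangent to $Z$, because $N(z_a,z_b)=0$.

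Differentiate $N(z_a,z_b)=0$ along a tangent vector $\xi$. The terms containing derivatives of $z_a$ or $z_b$ vanish, since the other argument lies in the kernel. Hence $\mathrm{Hess}\,\rho(\xi,\eta)=0$ for every tangent $\xi$, which means that $D_\eta N$ is a multiple of $N$. So $W$, and with it $\eta$, is constant along the integral curves of $\eta$. These curves are therefore straight, and $F$ vanishes on the whole complex lines containing them. Thus, for $q\in Z$, $F$ vanishes on $q+\mathrm{span}\{zz':z,z'\in W(q)\}$.

Write $N(q)=aa^\top$. Invariance under $s$ gives $a^\top a=D_s\rho=0$, so $\mathrm{Re}\,a$ and $\mathrm{Im}\,a$ are orthogonal and have the same nonzero length. Let $z(x)=a^\top x$, and let $y$ be the real linear form given by a unit vector orthogonal to both. Then $z,y\in W(q)$. If $\bar z$ is the form with conjugate coefficients, then $z\bar z$ is a multiple of $s-y^2$. Since $z,\bar z,y$ is a basis, every product $zm$ lies in the span of $z^2,zy,y^2,s$. This proves (4).

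**Case $r=2$.** For $q\in Z$ and a polynomial $P$, write $\Lambda(P)=\mathbb E[P(u)e^{q(u)}]$. The tangent space of $Z$ is $\{\xi:\Lambda(\xi)=0\}$. Let $z=z_q$ span the kernel of $\nabla F(q)$. After shrinking $Z$, normalize it by $z(e)=1$ for a fixed vector $e$, so that it is holomorphic in $q$. Then $\Lambda(z\ell)=0$ for all $\ell$, and in particular every form $z\ell$ is tangent to $Z$. Differentiating this identity along a tangent vector $\xi$ gives

$$\Lambda(z\ell\,\xi)+\Lambda(\ell\,D_\xi z)=0. \tag{5}$$

Taking $\ell=z$ in (5) shows that $\Lambda(z^2\xi)=0$ whenever $\Lambda(\xi)=0$. Hence there is a holomorphic function $\tau$ on $Z$ such that

$$\Lambda(z^2\xi)=\tau\Lambda(\xi)\qquad\text{for all quadratic forms }\xi. \tag{6}$$

Taking $\xi=zm$ in (5) and using (6) shows that $D_{zm}z+\tau m$ lies in the kernel $\mathbb Cz$. Evaluating at $e$ gives

$$D_{zm}z=-\tau\,(m-m(e)z). \tag{7}$$

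Next, differentiate (6), with $\xi$ fixed, along $zm$, and then substitute $\xi=z\ell$. The term containing the derivative of $\tau$ vanishes, and we obtain

$$\Lambda(z^4\ell m)+2\Lambda(z^2\ell\,D_{zm}z)=\tau\Lambda(z^2\ell m).$$

By (6) and (7), this becomes

$$\Lambda(z^4\ell m)=3\tau^2\Lambda(\ell m). \tag{8}$$

Fix $q_0\in Z$, and let $z_0,\tau_0$ be the values of $z,\tau$ there. By (7), $D_{z^2}z=0$. Hence $q_0+tz_0^2\in Z$ for small $t$, with $z=z_0$ along this line. Choose $\ell,m$ so that the entire function

$$c(t):=\nabla F(q_0+tz_0^2)(\ell,m)$$

is nonzero at $t=0$. For small $t$, (6) and (8) give $c'=\tau c$ and $c''=3\tau^2c$. Therefore $(c^{-2})''=0$, and

$$c(t)^2(1-2\tau_0t)=c(0)^2 .$$

This identity extends to all $t\in\mathbb C$, which forces $\tau_0=0$. So $\tau\equiv0$ on $Z$. By (7), for each fixed $m$, $z$ is constant along the integral curves of the field $zm$. These curves are straight, so $F(q_0+tz_0m)=0$ for small $t$, and hence for all $t$. This proves (4).

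**Impossibility of (4).** If $z$ is a multiple of a real form, Lemma 2 confines $u$ to a plane, although $u$ has rank three. Otherwise, complete $z,\bar z$ to a basis with a real form $y$. Let $b$ be the real vector with $z(b)=0$ and $y(b)=1$. In this basis, the coefficient of $y^2$ in a quadratic form is its value at $b$. Since $s(b)>0$, we can choose $t$ so that

$$q+ts=\alpha\bar z^2+\beta\bar zy+zm_0$$

for some $\alpha,\beta\in\mathbb C$ and some linear form $m_0$. With $m=\bar\alpha z+\bar\beta y-m_0$, the form $q+zm+ts$ is real. Then $F$ is positive there, contradicting (4). $\square$

**Lemma 4.** *If $v$ is bounded and has rank at least three, then $F_v$ has a zero at which $\nabla F_v$ has rank at least three.*

*Proof.* For a real linear map $L$, we have $F_{Lv}(q)=F_v(q\circ L)$ and $\nabla F_{Lv}(q)=L\,\nabla F_v(q\circ L)L^\top$. So we may assume that $v$ has rank three in $\mathbb R^3$, and we may change coordinates freely.

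Let $\mathcal K$ be the convex hull of the support of $vv^\top$. It is compact and contains the positive definite matrix $\mathbb E\,vv^\top$. As in [KW60], take a point of $\mathcal K$ of maximal determinant. Choose coordinates in which this point is $I/3$. First-order optimality gives $\mathrm{tr}\,M\le1$ for all $M\in\mathcal K$. Hence $|v|\le1$ almost surely.

The means of the exponential tilts of a compactly supported distribution fill the relative interior of the convex hull of its support [BN78, Chapter 9]. Apply this to $vv^\top$. There are real forms $q_n$ such that, under the distribution of $v$ reweighted by $e^{q_n(v)}/F_v(q_n)$, the second moment matrix tends to $I/3$. Along a subsequence, these distributions converge weakly to that of a vector $u$ with $|u|\le1$ and $\mathbb E\,uu^\top=I/3$. Thus $|u|=1$ almost surely, and $u$ has rank three.

The functions $F_v(q_n+\cdot)/F_v(q_n)$ converge pointwise to $F_u$ and are locally uniformly bounded. So they converge locally uniformly, together with their gradients. Let $q^*$ be the zero of $F_u$ given by Lemma 3. Apply Hurwitz's theorem on a complex line through $q^*$ on which $F_u\not\equiv0$. It gives points $q_n^*\to q^*$ with $F_v(q_n+q_n^*)=0$. For large $n$, the gradient at this zero has rank three. $\square$

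### A.3 Completing the proof

The $w_j$ are bounded, because $|w_j|^2$ is at most the trace of the sum. By independence,

$$\prod_iF_{v_i}=\prod_jF_{w_j}. \tag{9}$$

**Part (a).** Let $v_i$ have rank at least three. By Lemma 4, $F_{v_i}$ vanishes on a patch on which its gradient has rank at least three. Some $F_{w_j}$ vanishes on this patch, and Lemma 1(b) gives $F_{w_j}=F_{v_i}$. Cancel these factors from (9). Repeat, on either side, until no vector of rank at least three remains.

**Part (b).** We claim that if $u,u'$ are bounded, have rank at most two, and satisfy $V(u)\neq V(u')$, then $F_u$ and $F_{u'}$ do not vanish on a common patch.

Suppose both vanish on $Z$. Shrink $Z$ so that it coincides locally with each zero set, and write $Z=\{\rho=0\}$. The function $F_u$ is invariant under translation by $\ell m$ whenever $\ell$ vanishes on $V(u)$. So these forms are tangent to $Z$, and the range of $\nabla\rho$ lies in the complexification of $V(u)$. The same holds for $u'$. Hence $V(u)\cap V(u')$ is a line $\mathbb Ra$, and $\nabla\rho$ is a multiple of $aa^\top$ on $Z$. It follows that $Z$ is open in an affine hyperplane $\{q:q(a)=c\}$, and both transforms vanish on the whole hyperplane. Apply Lemma 2 to the real forms $\ell$ with $\ell(a)=0$. This gives $V(u)=V(u')=\mathbb Ra$, a contradiction.

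Let $P_V$ and $Q_V$ be the products of the factors belonging to $V$ on the two sides of (9). By the claim, if $P_V$ or $Q_V$ vanishes on a patch, no remaining factor belonging to another subspace does. So $P_V$ and $Q_V$ have the same order along every patch. Hence $P_V=e^hQ_V$, with $h$ entire and $h(0)=0$.

On each complex line through the origin, $P_V$ and $Q_V$ have exponential type and the same zeros. By Hadamard's theorem, $h$ is linear on that line. So all homogeneous terms of $h$ of degree at least two vanish, and $h$ is linear. It is real on real forms, since $P_V$ and $Q_V$ are positive there. Thus the two sums in (b) agree in distribution up to a constant real symmetric matrix. This matrix is the difference of their means, so its range lies in $V$. $\square$

## B Proof of Theorem 2

In the setting of Theorem 1, let $n(V)$ and $n'(V)$ be the numbers of $v_i$ and of $w_j$ whose subspace is $V$.

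**Lemma 5.** *Suppose the $v_i$ with $V(v_i)=V$ are almost surely linearly independent, and each of their matrices $v_iv_i^\top$ takes at least two values. If $\dim V=n(V)=2$, suppose each takes at least three values. Then $n'(V)\ge n(V)$.*

*Proof.* For $\dim V\geq3$, this follows from Theorem 1(a). Let $\dim V\le2$, so that $n(V)\le\dim V\le2$. A sum of independent non-constant terms is non-constant. So by Theorem 1(b), $n(V)\ge1$ implies $n'(V)\ge1$.

It remains to exclude the case $n(V)=2$, $n'(V)=1$. Let $S_1,S_2$ be the supports of the two matrices $v_iv_i^\top$. They lie in the three-dimensional space of symmetric matrices on $V$, on which $\det$ is a nondegenerate quadratic form. By Theorem 1(b),

$$\det(M_1+M_2-C_V)=0\qquad\text{for all }M_1\in S_1,\ M_2\in S_2 .$$

Take a difference in $M_1$ and then a difference in $M_2$. This shows that the spans of $S_1-S_1$ and $S_2-S_2$ are orthogonal with respect to $\det$. Their dimensions therefore sum to at most three, so one support lies on an affine line. That line contains three singular matrices, so $\det$ vanishes on all of it. In particular, the corresponding mean $\mathbb E\,v_iv_i^\top$ is singular on $V$. This contradicts $V(v_i)=V$. $\square$

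We now prove the theorem. The modules are linearly independent because $I-B$ is invertible. The family $Fa(i)$ is the set of coordinates that do not vanish identically on $V(v_i)$. If two modules have the same subspace, they have the same family, so their variables form a cycle of length two. Hence Assumption 1 gives the hypotheses of Lemma 5 for every $V$.

Both systems have $p$ modules, so the inequalities $n'(V)\geq n(V)$ are all equalities. There is therefore a permutation $\pi$ with

$$V(w_{\pi(i)})=V(v_i)\qquad\text{for all }i, \tag{10}$$

and so $Fa'(\pi(i))=Fa(i)$.

If $\mathcal G$ is acyclic, $\pi$ has no nontrivial cycle, and $\mathcal G'=\mathcal G$. In general, a set $S$ of variables is closed under taking parents if and only if exactly $|S|$ families, counted with multiplicity, are contained in $S$. So the two graphs have the same such sets, and hence the same ancestral relations. $\square$

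## C Proof of Theorem 3

Each $v_i$ has a density on $\mathbb R^{Fa(i)}$, so $V(v_i)=\mathbb R^{Fa(i)}$. Choose $\pi$ as in (10), using the matching of Theorem 1(a) for the modules of rank at least three. Since $\pi(i)\in Fa(i)$, each source pair is mapped to itself. We may take $\pi$ to fix both of its members.

Let $V$ be a plane that belongs to a single module $v_i$. By Theorem 1(b), computing within $V$, we have almost surely

$$0=\det(v_iv_i^\top-C_V)=\det C_V-v_i^\top\mathrm{adj}(C_V)\,v_i .$$

Since $v_i$ has a density, $\mathrm{adj}(C_V)=0$, and so $C_V=0$.

The remaining subspaces of dimension at most two are the axes of the variables without parents and the planes of the source pairs. They involve disjoint sets of coordinates. Comparing the two expressions for $\mathbb EK$ gives $\sum_VC_V=0$, so every $C_V$ is zero. This proves the first claim.

Suppose both systems are stable and $\pi$ has a nontrivial cycle $\Gamma$. This cycle avoids the source pairs. Stability of the first system gives

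$$\prod_{i\in\Gamma}|v_i(\pi(i))|<\prod_{i\in\Gamma}|v_i(i)|\quad\text{almost surely}.$$

By the first claim and independence, the same inequality holds with $w_{\pi(i)}$ in place of $v_i$. It then states that $\prod_{i\in\Gamma}|B'_{i,\pi(i)}|>1$, which contradicts the stability of the second system. $\square$

## D Proof of Theorem 4

The range of $\mathrm{Cov}(Y)$ is the column space of $A$, and also that of $A'$. So the numbers of variables agree, and $A'=AT$ with $T$ invertible. Cancelling $A$ and inverting gives

$$K'\overset d=T^\top KT=\sum_i(T^\top v_i)(T^\top v_i)^\top .$$

The hypotheses of Lemma 5 are preserved by invertible linear maps. As in (10), there is a permutation $\pi$ with

$$T^\top\mathbb R^{Fa(i)}=\mathbb R^{Fa'(\pi(i))}\qquad\text{for all }i. \tag{11}$$

Taking dimensions of intersections gives $|\bigcap_{i\in J}Fa(i)|=|\bigcap_{i\in J}Fa'(\pi(i))|$ for every nonempty $J$. By inclusion–exclusion, the number of variables that lie in exactly the families indexed by $J$ is the same in both systems. So the variables of the second system can be relabeled to make $Fa'(\pi(i))=Fa(i)$ for all $i$. After this relabeling, (11) shows that $T^\top e_j\in\mathbb R^{Fa(i)}$ whenever $j\in Fa(i)$. This is the stated restriction on row $j$ of $T$. $\square$

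## E Proof of Theorem 5

**Finding neighborhoods.** Let $S_a$ be the union of the families containing $a$. If $b\notin S_a$, then $K_{ab}=0$. If $b\in S_a\setminus\{a\}$, independence and (C2) give $\mathbb EK_{ab}^2\ge\lambda$. The algorithm estimates $S_a$ by thresholding the empirical mean of $K_{ab}^2$ at $\lambda/2$.

We have $|S_a|\le s:=(\Delta+1)^2$, and at most $m:=s(\Delta+1)$ families meet $S_a$. List $a$ first, and pad the principal submatrix $K[S_a]$ with zeros to size $s\times s$. The *type* of $a$ is the multiset of families containing $a$, written in these local coordinates. There are finitely many types.

**Separating types.** For a type $\mathcal F=\{T_1,\dots,T_r\}$, let $\mathcal L(\mathcal F)$ be the set of distributions of $\sum_{i\le m}u_iu_i^\top$, where the $u_i\in\mathbb R^s$ are independent and satisfy the following conditions.

- Almost surely, $|u_i|^2\le1/\lambda$ for all $i$, and $u_i(1)=0$ for $i>r$.
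- For $i\le r$, $u_i$ vanishes outside $T_i$ and satisfies (C2) on $T_i$ and (C3).
- Almost surely, the Gram matrix of $u_1,\dots,u_r$ is at least $\lambda I$.

If $a$ has type $\mathcal F$, the distribution of $K[S_a]$ belongs to $\mathcal L(\mathcal F)$. For the last condition, note that the Gram matrix of $v_1,\dots,v_p$ has the same eigenvalues as $K$, and that the modules containing $a$ vanish outside $S_a$.

All three conditions are closed under weak convergence of the distributions of the $u_i$. Hence each $\mathcal L(\mathcal F)$ is compact.

These sets are also pairwise disjoint. Indeed, suppose two collections give the same distribution. In each, the subspaces $V(u_i)$ not contained in $\{x_1=0\}$ are exactly those with $i\le r$. Lemma 5 applies to such subspaces in both directions, so their multiplicities agree. Since $T_i$ is the set of coordinates that do not vanish identically on $V(u_i)$, the types agree.

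Moments are continuous and separate distributions on a compact set. Consider the compact set of pairs of distributions of different types. It is covered by the open sets on which a given moment differs, and so by finitely many of them. Hence there are a finite list of moments and a number $\gamma>0$, depending only on $\Delta$ and $\lambda$, such that the moment vectors of different types are at distance at least $\gamma$ in the maximum norm.

**The algorithm.** Fix a finite $\gamma/8$-net in the set of moment vectors of each type. For each $a$, compute the empirical moment vector of $K[S_a]$ and return the type of the nearest net point. The answer is correct whenever the estimation error is at most $\gamma/4$.

The two stages use $O(p^2)$ polynomial statistics of bounded degree in bounded variables. By Hoeffding's inequality and a union bound, $C\log(2p/\delta)$ domains make all their sampling errors at most $\min(\gamma,\lambda)/8$, with probability at least $1-\delta$. For small enough $\varepsilon$, the errors in the input change these statistics by at most the same amount. Then all neighborhoods and types are correct. Each family, with its multiplicity, is read from the type of its smallest element. The total cost is $O(dp^2)$.

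**The lower bound.** Consider two variables with $v_1=r(\sqrt3,0)$ and $v_2=t(1,2)$, where $r,t$ are independent and uniform on $\{1,2,3\}$. Consider also the mirror system obtained by exchanging the variables. The two systems have different multisets of families. Each produces

$$K_0=\begin{pmatrix}4&2\\2&4\end{pmatrix}$$

with probability $1/9$.

Take $p/2$ independent copies of this pair, and orient each by a fair coin. For small $\lambda$, all the resulting systems belong to $\mathcal C(1,\lambda)$. Let $R$ be the number of pairs that show $K_0$ in all $d$ domains. Given the data, the orientations of these pairs are still independent and uniform. So the average success probability of any method is at most

$$\mathbb E\,2^{-R}=\left(1-\tfrac12\,9^{-d}\right)^{p/2}\le\exp\left(-p\,9^{-d}/4\right).$$

For this to be at least $1/2$, we need $9^d\ge p/(4\ln2)\geq p/3$. $\square$
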